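# A converse to the representation theorem for partially exchangeable random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beliefs about partially exchangeable finite-valued random variables can be represented on a finite-dimensional parameter space. We prove a converse. Consider any group of permutations, without finite orbits, of countably many variables with $q\geq2$ values. Either it has the same symmetric coherent lower previsions as a judgement of partial exchangeability for finite blocks, supplemented by finitely many relabellings, or its extreme symmetric laws contain a Hilbert cube. In the first case, the parameter space is a product of simplices modulo a finite group, and the number of linearly independent quantities in the $n$-variable marginals grows polynomially. In the second case, this number grows at least as fast as $\exp(cn^{1-1/q})$, and the exponent is optimal. We also determine which of these groups admit a finite-dimensional representation for sets of desirable gambles.

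*Keywords:* Partial exchangeability; de Finetti's representation theorem; Lower previsions; Sets of desirable gambles; Permutation groups

## 1. Introduction

Our aim is to identify the permutation symmetries that lead to a parametric statistical model. De Finetti's partial exchangeability [1] is the classical example. A subject divides her variables into finitely many types and judges the order within each type to be irrelevant. Her beliefs can then be expressed in terms of finitely many parameters, although her judgement never mentioned any.

De Bock, Van Camp, Diniz and de Cooman [2] proved this for coherent lower previsions and for sets of desirable gambles, building on Refs. [3–5]. They singled out the reduction of dimension as the essence of the representation: every gamble on the observations can be replaced by a polynomial on a product of simplices. This raises the question of which other symmetries permit such a reduction.

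We show that there are essentially none. Suppose that a group of permutations without finite orbits leads to a finite-dimensional model. Then the variables fall into blocks of bounded size, the blocks fall into finitely many types, and every symmetric lower prevision treats the blocks as partially exchangeable. Every other group without finite orbits needs a parameter space that contains a copy of every separable metric space. No further assumption on the group is made.

Representation theorems for general permutation groups have been sought at least since Aldous's survey [6]. Ryll-Nardzewski [7] showed that a much weaker symmetry can already imply exchangeability. Jahel and Tsankov [8] and Tsankov [9] give sufficient conditions on a group for this to happen, and Jahel and Perruchaud [10] show that it can fail for closely related groups. Our result goes in the opposite direction, by deriving partial exchangeability from the size of the model alone.

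Two other lines of work are close to ours. The first asks whether the extreme invariant laws form a closed or a dense set; see Glasner and Weiss [11], Austin [12] and Ibarlucía [13]. That distinction does not separate parametric from nonparametric models: exchangeable sequences and exchangeable arrays are on the same side of it. The second counts the orbits of a group on finite sets. Macpherson [14] found a gap above polynomial growth, and Falque and Thiéry [15] classified the groups with polynomial growth. Our main theorem is a probabilistic counterpart of these results. It needs a different method, because groups with very many orbits can have very few invariant laws. The automorphism group of the random graph is an example [8]. We use Ref. [15] only for sets of desirable gambles.

Section 2 introduces symmetry judgements and two ways of measuring their representations. Section 3 describes partially exchangeable blocks. Section 4 contains the main theorem, Section 5 treats sets of desirable gambles, and Section 6 concludes. The proofs and the lemmas on which they rest are collected in Appendix A.

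## 2. Symmetry judgements and related concepts

### 2.1. Basic nomenclature

Consider variables $X_a$, indexed by a countably infinite set $M$, with values in $\mathcal X=\{0,\dots,q-1\}$, where $q\geq2$. As in Ref. [2], we use the space $\overline{\mathcal G}$ of *gambles of finite structure*: real functions on $\mathcal X^M$ that depend on finitely many variables.

A *coherent set of desirable gambles* is a subset $\mathcal D$ of $\overline{\mathcal G}\setminus\{0\}$ that contains all non-zero non-negative gambles and is closed under addition and positive scaling. A *coherent lower prevision* on a linear space of gambles is a superadditive, positively homogeneous real functional $\underline P$ with $\underline P(f)\geq\inf f$. It is the lower envelope of the *linear* previsions that dominate it [16, Section 3.3.3].

Every linear prevision on $\overline{\mathcal G}$ is the expectation operator of a unique Borel probability measure on $\mathcal X^M$. We identify the two, which places no extra requirement on the subject.

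### 2.2. Symmetric models

Let $\Gamma$ be a group of permutations of $M$. For $\gamma\in\Gamma$, put $(\gamma f)(x):=f(x\circ\gamma)$. A judgement of $\Gamma$-symmetry is an assessment of indifference to the gambles in
$$\mathcal I_\Gamma:=\operatorname{span}\{f-\gamma f\colon f\in\overline{\mathcal G},\ \gamma\in\Gamma\}.$$

**Definition 1** *(Symmetry).* A coherent set $\mathcal D$ is *$\Gamma$-symmetric* if $\mathcal D+\mathcal I_\Gamma\subseteq\mathcal D$. A coherent lower prevision $\underline P$ on $\overline{\mathcal G}$ is *$\Gamma$-symmetric* if $\underline P(f)\geq0$ for all $f\in\mathcal I_\Gamma$.

This is strong invariance in the sense of Ref. [3]. The $\Gamma$-symmetric linear previsions are the $\Gamma$-invariant laws. They form a compact convex set $\mathcal P_\Gamma$ under pointwise convergence on $\overline{\mathcal G}$. We write $\mathcal E_\Gamma$ for its set of extreme points.

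*Throughout, we assume that $\Gamma$ has no finite orbits on $M$.* Every variable then has infinitely many symmetric counterparts. Some such assumption is needed: for the trivial group, $\mathcal E_\Gamma$ is a Cantor set, which fits in the real line for reasons unrelated to symmetry.

**Running example.** Consider a clinical trial with two arms. Permuting the patients within each arm expresses partial exchangeability. If the patients are instead spread over countably many hospitals, we may permute the hospitals and, separately, the countably many patients within each. We call this the *hierarchical group* on $\mathbb N\times\mathbb N$. Finally, if patients are indexed by rational arrival times, we may judge that only their order of arrival matters. This gives the *order group*, consisting of the increasing bijections of $\mathbb Q$. □

### 2.3. The size of a representation

**Definition 2** *(Parametrisation).* Let $\Theta$ be a compact subset of some $\mathbb R^k$. Let $(Q_\theta)_{\theta\in\Theta}$ be a family in $\mathcal P_\Gamma$ such that $\operatorname{Mn}(f)\colon\theta\mapsto Q_\theta(f)$ is continuous for all $f\in\overline{\mathcal G}$. The family is a *parametrisation* for $\Gamma$ if

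R1. every $\Gamma$-symmetric coherent lower prevision equals $\underline R\circ\operatorname{Mn}$ for some coherent lower prevision $\underline R$ on $\operatorname{Mn}(\overline{\mathcal G})$;

R2. the map $\theta\mapsto Q_\theta$ is injective, or every $\operatorname{Mn}(f)$ is Lipschitz.

Condition R1 has the form of the representation in Ref. [2, Theorem 23]. Condition R2 rules out space-filling curves.

There is also a measure of size that does not refer to parameters. Let $\mathcal V_n$ be the linear span of the functions $P\mapsto P(f)$ on $\mathcal P_\Gamma$, where $f$ depends on at most $n$ variables, and put
$$\delta(n):=\dim\mathcal V_n\in\mathbb N\cup\{\infty\}.$$
This counts the linearly independent quantities in all $n$-variable marginals of a symmetric law.

## 3. Partially exchangeable blocks

### 3.1. Defining block groups

Take a finite set $G$ of types and, for each $i\in G$, a group $H_i$ of permutations of a finite set $\{1,\dots,b_i\}$. Suppose that $M$ is identified with the set of triples $(i,j,l)$ with $i\in G$, $j\in\mathbb N$ and $1\leq l\leq b_i$. The triples with given $i$ and $j$ form a *block*. Let $N$ consist of all permutations
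$$(i,j,l)\mapsto\bigl(i,\pi_i(j),h_{ij}(l)\bigr),\qquad \pi_i\in\operatorname{Sym}(\mathbb N),\quad h_{ij}\in H_i. \tag{1}$$
In other words, $N=\prod_{i\in G}H_i\wr\operatorname{Sym}(\mathbb N)$.

**Definition 3** *(Block group).* A group $\Gamma^*$ of permutations of $M$ is a *block group* if it has a normal subgroup $N$ of finite index that is of the form (1).

### 3.2. Representation in terms of polynomial gambles

Let $\mathcal Z_i$ be the set of $H_i$-orbits in $\mathcal X^{b_i}$, and let $\Sigma_i$ be the simplex of mass functions on $\mathcal Z_i$. The product $\Sigma_G:=\prod_{i\in G}\Sigma_i$ has dimension $d:=\sum_{i\in G}(|\mathcal Z_i|-1)$.

For $\theta\in\Sigma_G$, let $P_\theta$ make the blocks independent. A block of type $i$ draws an orbit according to $\theta_i$, and then a uniformly distributed member of that orbit. The following is a routine consequence of Ref. [2].

**Proposition 1.** *Let $\Gamma^*$ be a block group. The finite group $F:=\Gamma^*/N$ permutes the laws $P_\theta$, and thereby acts affinely on $\Sigma_G$. Put $Q_\theta:=|F|^{-1}\sum_{\varphi\in F}P_{\varphi\theta}$. Then:*

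(i) *$\mathcal E_{\Gamma^*}=\{Q_\theta\colon\theta\in\Sigma_G\}$, and this set is homeomorphic to $\Sigma_G/F$;*

(ii) *$\operatorname{Mn}$ maps $\overline{\mathcal G}$ onto the $F$-invariant polynomials on $\Sigma_G$, with kernel $\mathcal I_{\Gamma^*}$;*

(iii) *$(Q_\theta)$ is a parametrisation, and the representing $\underline R$ is unique;*

(iv) *$\delta(n)$ lies between two positive multiples of $n^d$.*

**Running example.** Suppose that both eyes of each patient are treated, that each is either cured or not, and that left and right are interchangeable. Then $b_1=b_2=2$, and $\Sigma_G$ is a product of two triangles. If the labels of the two arms may also be swapped, then $F$ has order two and exchanges the triangles. □

## 4. The converse for lower previsions

### 4.1. The dichotomy

We now come to the main result. The *Hilbert cube* is the space $[0,1]^{\mathbb N}$.

**Theorem 2** *(Dichotomy). Let $\Gamma$ be any group of permutations of $M$ without finite orbits. Exactly one of the following holds.*

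(A) *$\Gamma$ is contained in a block group $\Gamma^*$ such that, for every standard Borel space $\mathcal Y$, the two groups have the same invariant probability measures on $\mathcal Y^M$.*

(B) *For every $q\geq2$, the set $\mathcal E_\Gamma$ contains a homeomorphic copy of the Hilbert cube, and there is some $c>0$ such that $\delta(n)\geq\exp(cn^{1-1/q})$ for all sufficiently large $n$.*

Several meanings of the word 'parametric' therefore coincide, and each of them forces partial exchangeability.

**Corollary 3** *(Converse representation). For a group $\Gamma$ without finite orbits and any fixed $q\geq2$, the following are equivalent:*

(i) *$\Gamma$ has a parametrisation;*

(ii) *the previsions of finitely many gambles in $\overline{\mathcal G}$ distinguish all members of $\mathcal E_\Gamma$;*

(iii) *$\delta(n)$ is bounded by a polynomial;*

(iv) *$\Gamma$ has the same symmetric coherent lower previsions as some block group.*

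*If these conditions hold for one $q$, they hold for all.*

A transitive group is *primitive* if it preserves no non-trivial partition of $M$. For such groups, neither blocks nor types can occur.

**Corollary 4.** *Let $\Gamma$ have no finite orbits. Suppose either that $\Gamma$ is primitive and has a parametrisation, or that every $\Gamma$-invariant law on $\{0,1\}^M$ is exchangeable. Then every $\Gamma$-invariant law on $\mathcal Y^M$ is exchangeable, for every standard Borel space $\mathcal Y$.*

The gap in Theorem 2 cannot be widened.

**Proposition 5.** *The hierarchical group satisfies* (B) *and, for every $q\geq2$, has $\log\delta(n)=O(n^{1-1/q})$.*

In terms of the order of $\log\delta(n)$, the two-level hierarchical model is thus a smallest nonparametric one.

### 4.2. How the blocks arise

The proof has to find blocks in a group about which nothing is known. We condition on the distal factor of Furstenberg and Zimmer [17,18], which allows us to take conditionally independent copies of a process without losing extremality. We call a finite set of indices a *cluster* if it carries a non-zero conditional cumulant for some extreme symmetric process.

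Multiplying copies shows that the union of two overlapping clusters is a cluster. Adding copies with weights $t_1,t_2,\dots$ gives an extreme law from which $\sum_m t_m^s$ can be recovered, for every cluster size $s$. If the sizes are unbounded, all the weights can be recovered, and we obtain a Hilbert cube. Otherwise, the maximal clusters are conditionally independent blocks. A second argument then shows that their conditional laws either yield another cube or are governed by a finite group.

## 5. The converse for sets of desirable gambles

A set of desirable gambles can distinguish between gambles that have the same expectation under every symmetric law. Representing such sets is therefore more demanding.

**Definition 4.** A parametrisation *represents desirability* if every coherent $\Gamma$-symmetric set $\mathcal D$ satisfies $\mathcal D=\operatorname{Mn}^{-1}(\operatorname{Mn}(\mathcal D))$.

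For partial exchangeability, this property is provided by Ref. [2, Theorem 22]. The *closure* of $\Gamma$ consists of the permutations that agree, on each finite set, with some member of $\Gamma$. It has the same indifferent gambles as $\Gamma$.

**Theorem 6** *(Converse representation). Let $\Gamma$ have no finite orbits.*

(i) *For $q\geq3$, there is a parametrisation that represents desirability if and only if the closure of $\Gamma$ is a block group.*

(ii) *For $q=2$, there is one if and only if the number of $\Gamma$-orbits on $n$-element subsets of $M$ is bounded by a polynomial in $n$.*

**Running example.** By Ref. [7], the order group satisfies (A), with $\Gamma^*=\operatorname{Sym}(\mathbb Q)$. The usual parametrisation represents desirability for two outcomes. For three outcomes, no parametrisation does. A subject may then strictly prefer a bet on 'outcome 1, followed by outcome 2' to the reversed bet, although her buying prices for the two must agree. □

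## 6. Conclusions

Among permutation groups without finite orbits, partial exchangeability of blocks accounts for all finite-dimensional representation theorems for lower previsions. Polynomials on products of simplices, as used in Ref. [2], therefore suffice for every one of them. For sets of desirable gambles with at least three outcomes, even the indifferent gambles must be those of a block group.

Two questions remain open. Theorem 2 does not provide a combinatorial test that decides which alternative holds for a given group. Moreover, we have considered only permutations of the indices. Markov exchangeability, where the permitted rearrangements depend on the observed values, lies outside this setting, and a converse that includes it would be of interest.

## Appendix A. Proofs

**Proof of Proposition 1.** Average a gamble over the copies of $H_i$ in the finitely many blocks on which it depends. This changes it by an element of $\mathcal I_N$. The result depends only on the $\mathcal Z_i$-valued orbits of the blocks, on which $N$ acts by partial exchangeability.

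By Ref. [2, Propositions 10 and 14], the map $f\mapsto(\theta\mapsto P_\theta(f))$ therefore has kernel $\mathcal I_N$, and its range consists of all polynomials on $\Sigma_G$. By Ref. [2, Theorem 23 and the subsequent discussion], every $N$-invariant law is a mixture of the $P_\theta$, with a unique Borel mixing measure.

Since $\Gamma^*$ normalises $N$, it permutes the extreme laws $P_\theta$. It also permutes the blocks, because the block of $a$ consists of the points with a finite orbit under the stabiliser of $a$ in $N$. Block marginals are affine in $\theta$ and determine $\theta$ affinely, so the action on $\Sigma_G$ is affine. The $\Gamma^*$-invariant laws are those with an $F$-invariant mixing measure, which proves (i).

Let $\bar f$ be the average of $\gamma f$ over coset representatives of $N$. Then $f-\bar f\in\mathcal I_{\Gamma^*}$ and $P_\theta(\bar f)=Q_\theta(f)$, which proves (ii).

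For a symmetric $\underline P$, it follows that $\underline R(\operatorname{Mn}(f)):=\underline P(f)$ is well defined. It is coherent, because $\underline P$ is a lower envelope of mixtures of the $Q_\theta$. Polynomials are Lipschitz on $\Sigma_G$, so (iii) holds.

Finally, $\mathcal V_n$ corresponds to a space of polynomials of degree at most $n$. It includes all $F$-invariant polynomials of degree at most $n/\max_i b_i$. The invariants of a finite group include $d$ algebraically independent polynomials, and (iv) follows. □

From here to the end of Lemma 13, we take $\Gamma$ to be countable. This loses nothing. A countable subgroup with the same orbits on finite tuples has the same invariant laws and the same closure, and block groups are closed.

A *system* is a standard probability space $\Omega$ with a measure-preserving action of $\Gamma$, and we write $\gamma f:=f\circ\gamma^{-1}$. Null sets are ignored. A *factor* is an invariant $\sigma$-field, also regarded as a system. A *process* is a family of random variables, with values in a standard Borel space, such that $\gamma Y_a=Y_{\gamma a}$. Its index set is $M$ unless we specify another countable $\Gamma$-set.

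The extreme invariant laws are the ergodic ones, and processes on ergodic systems have ergodic laws. Countably many ergodic systems can be *joined*: almost every ergodic component of their product has each of them as a factor.

For systems $\Omega$ and $W$ with a common factor $\mathcal C$, let $\Omega\times_{\mathcal C}W$ be their conditionally independent product over $\mathcal C$. We call $\mathcal C$ a *base* of $\Omega$ if, for every such $W$, all bounded invariant functions on $\Omega\times_{\mathcal C}W$ are $W$-measurable. This is relative weak mixing. The next two lemmas belong to the theory of Refs. [17,18]; we prove them in the form that we need.

**Lemma 7.** *Every system $\Omega$ has a smallest base $\Delta(\Omega)$. For any factor $\mathcal A$, we have $\Delta(\mathcal A)\subseteq\Delta(\Omega)$, and*
$$E[f\mid\Delta(\Omega)]=E[f\mid\Delta(\mathcal A)]\quad\text{for all }f\in L^\infty(\mathcal A).$$

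**Proof.** Let $R_\Omega(\mathcal C)$ consist of all functions $E[hg\mid\Omega]$, where $W$ extends $\mathcal C$, $h$ is bounded and invariant on $\Omega\times_{\mathcal C}W$, and $g\in L^\infty(W)$. This set is $\Gamma$-invariant and contains $L^\infty(\mathcal C)$. It is closed under multiplication, as one sees by using $W_1\times_{\mathcal C}W_2$.

The factor $\mathcal C$ is a base if and only if $R_\Omega(\mathcal C)\subseteq L^\infty(\mathcal C)$. Necessity follows from conditional independence. Conversely, the inclusion gives, for all $f\in L^\infty(\Omega)$,
$$E[hfg]=E\bigl[h\,E[f\mid\mathcal C]\,g\bigr]=E\bigl[E[h\mid W]\,fg\bigr],$$
so that $h=E[h\mid W]$.

If $\mathcal C\subseteq\mathcal B$, then $\Omega\times_{\mathcal C}W=\Omega\times_{\mathcal B}(\mathcal B\vee W)$, whence $R_\Omega(\mathcal C)\subseteq R_\Omega(\mathcal B)$. The full $\sigma$-field is a base, and it follows that the intersection $\Delta$ of all bases is a base. Also,
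$$R_{\mathcal A}(\Delta\cap\mathcal A)\subseteq R_\Omega(\Delta)\cap L^\infty(\mathcal A)=L^\infty(\Delta\cap\mathcal A).$$
Thus $\Delta\cap\mathcal A$ is a base of $\mathcal A$, and $\Delta(\mathcal A)\subseteq\Delta$.

By Zorn's lemma, there is a maximal factor $\mathcal B\supseteq\Delta(\mathcal A)$ that is conditionally independent of $\mathcal A$ given $\Delta(\mathcal A)$. Consider $r=E[hg\mid\Omega]\in R_\Omega(\mathcal B)$. In $\Omega\times_{\mathcal B}W$, the factors $\mathcal A$ and $W$ are conditionally independent given $\Delta(\mathcal A)$. The invariant function $E[h\mid\mathcal A\vee W]$ is therefore $W$-measurable. Hence $E[fr]=E[fhg]=0$ whenever $f\in L^\infty(\mathcal A)$ and $E[f\mid\Delta(\mathcal A)]=0$.

Since $R_\Omega(\mathcal B)$ is closed under multiplication, the factor that it generates is still conditionally independent of $\mathcal A$ given $\Delta(\mathcal A)$. By maximality, this factor is $\mathcal B$, so $\mathcal B$ is a base. We obtain $\Delta(\mathcal A)\subseteq\Delta\subseteq\mathcal B$, which proves the identity. □

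By *noise* we mean a process $(U_a)$ of independent uniform variables on $[0,1]$.

**Lemma 8.** *Let $\Omega$ be ergodic, and put $\Delta:=\Delta(\Omega)$.*

(i) *The conditionally independent product over $\Delta$ of countably many copies of $\Omega$ is ergodic, with smallest base $\Delta$.*

(ii) *The same holds for the product of $\Omega$ with independent noise.*

(iii) *If $\Omega$ is finite, then $\Delta$ is its full $\sigma$-field.*

**Proof.** In (i), $\Delta$ is a base of every finite product, by removing one copy at a time. It is then a base of the countable product by martingale convergence.

For (ii), let $h$ be bounded and invariant on the product of any system $W$ with noise, with $E[h\mid W]=0$. For finite $J\subset M$, let $h_J$ be its conditional expectation given $W$ and $(U_a)_{a\in J}$. As there are no finite orbits, Neumann's lemma [19] provides $\gamma$ with $\gamma J\cap J=\emptyset$. Then $E[h_J\cdot\gamma h_J]=0$. Both factors tend to $h$ in $L^2$ as $J$ increases, so $h=0$. Noise therefore adds no invariant functions, and $\Delta$ remains a base.

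In both cases, $\Delta$ is the smallest base by Lemma 7. Invariant functions are $\Delta$-measurable, and hence constant. For (iii), apply the definition of a base to the indicator of the diagonal in $\Omega\times_\Delta\Omega$. □

A process on an ergodic system is *distal* if it is $\Delta$-measurable. By Lemma 7, this depends only on its law. The same lemma shows that conditional expectations given $\Delta$ are unchanged when systems are joined.

For bounded real variables $y=(y_a)$, define the conditional cumulants $\kappa_S(y)$ recursively by
$$E\Bigl[\prod_{a\in S}y_a\Bigm|\Delta\Bigr]=\sum_\pi\kappa_\pi(y),\qquad \kappa_\pi(y):=\prod_{C\in\pi}\kappa_C(y), \tag{A.1}$$
where $\pi$ ranges over the partitions of the finite set $S$. Cumulants are multilinear, and additive over conditionally independent families. Those of order at least two vanish if one argument is constant. For conditionally independent families $y$ and $z$, we have the following case of the Leonov–Shiryaev formula [20]:
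$$\kappa_S(yz)=\sum_{\pi\vee\sigma=\{S\}}\kappa_\pi(y)\kappa_\sigma(z). \tag{A.2}$$
It is obtained by multiplying two instances of Eq. (A.1) and grouping the terms by the join $\pi\vee\sigma$.

A non-empty finite $S\subset M$ is a *cluster* if there are bounded real processes $Y^a$, $a\in S$, on an ergodic system, such that $\kappa_S((Y^a_a)_{a\in S})\neq0$ with positive probability. Singletons are clusters, and $\Gamma$ maps clusters to clusters. Let $\mathcal S$ be the set of their sizes.

For a bounded real process $Y$ and a summable sequence $t$, put $Y[t]:=\sum_m t_mY^{(m)}$. Here $Y^{(m)}$ is the version of $Y$ on the $m$th copy in Lemma 8(i). With $p_s(t):=\sum_m t_m^s$, additivity gives
$$\kappa_S\bigl((Y^a[t]_a)_{a\in S}\bigr)=p_{|S|}(t)\,\kappa_S\bigl((Y^a_a)_{a\in S}\bigr). \tag{A.3}$$

**Proof of Theorem 2.** Consider three conditions:

C1. $\Gamma$ has finitely many orbits on $M$;

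C2. in every distal process on $M$, each variable takes finitely many values;

C3. $\mathcal S$ is finite.

If all three hold, Lemma 10 gives (A). If one of them fails, Lemma 11 gives the Hilbert cube in (B). The bound in (B) is trivial if some $\delta(n)$ is infinite. Otherwise, C1 and C2 hold by Lemma 12, so C3 fails, and Lemma 13 gives the bound. The two alternatives exclude each other by Proposition 1(iv). □

**Lemma 9.**

(i) *The union of two intersecting clusters is a cluster.*

(ii) *There is a process $Y$ on an ergodic system, with $|Y_a|\leq1$, such that $E[\kappa_S(Y)]\neq0$ for every cluster $S$.*

**Proof.** Let $t$ and $t'$ be sufficiently long finite vectors, applied to disjoint collections of copies. The power sums in $t$ and $t'$ that occur below are then algebraically independent, so we may compare coefficients of monomials in them.

For (i), let the processes $Y^a$ and $Z^a$ witness that $S$ and $T$ are clusters, with cumulants $\kappa$ and $\kappa'$. In the product of their systems, $\kappa\kappa'\neq0$ with positive probability. We can therefore join the systems so that this remains true.

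On $S\cup T$, put $y_a:=Y^a[t]_a$ for $a\in S$ and $y_a:=1$ otherwise. Similarly, put $z_a:=Z^a[t']_a$ for $a\in T$ and $z_a:=1$ otherwise. Since $S\cap T\neq\emptyset$, Eqs. (A.2) and (A.3) show that the coefficient of the monomial $p_{|S|}(t)p_{|T|}(t')$ in $\kappa_{S\cup T}(yz)$ is $\kappa\kappa'$. This cumulant is thus non-zero for some $t$ and $t'$.

For (ii), first fix a cluster $S$ with witnesses $Y^a$, and put
$$V:=\sum_{a\in S}u_a\,Y^a[t]\,Y^a[t'],\qquad u\in\mathbb R^S.$$
The coefficient of $p_{|S|}(t)p_{|S|}(t')\prod_{a\in S}u_a$ in $E[\kappa_S(V)]$ is
$$\sum_{\rho\in\operatorname{Sym}(S)}E\Bigl[\kappa_S\bigl((Y^{\rho(a)}_a)_{a\in S}\bigr)^2\Bigr]>0.$$
Hence $E[\kappa_S(V)]\neq0$ for some $u$, $t$ and $t'$.

Now enumerate the clusters as $S_1,S_2,\dots$ and choose such a process $V^m$ for each $S_m$, scaled so that $|V^m_a|\leq1$. Join their systems, and place the $V^m$ on different conditionally independent copies. For $Y:=\sum_m w_mV^m$ with $0\leq w_m\leq2^{-m}$,
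$$E[\kappa_{S_j}(Y)]=\sum_m w_m^{|S_j|}E[\kappa_{S_j}(V^m)].$$
With the other weights fixed, this is a non-constant polynomial in $w_j$. Independent uniformly distributed weights therefore almost surely make all these numbers non-zero. □

**Lemma 10.** *Conditions* C1–C3 *imply* (A).

**Proof.** *Step 1: there is a finite partition $\mathcal T$ of $M$ such that every distal process $Y'$ has $Y'_a=Y'_{a'}$ whenever $a$ and $a'$ lie in the same cell.*

Choose a representative of each $\Gamma$-orbit. Define the size of a distal process as the sum, over these representatives, of the number of values taken. Sizes are finite by C1 and C2. They are also bounded, since joining a sequence of processes with unbounded sizes would contradict C2.

Let $Y$ have maximal size, and let $\mu$ be its law. If $Y'$ is distal and joined with $Y$, then $(Y,Y')$ has the same size as $Y$. Consequently,
$$Y'_a=\phi_a(Y_a)\quad\text{for all }a\in M, \tag{A.4}$$
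where the map $\phi_a$ depends on $a$ only through its orbit.

Apply this to the ergodic components of $\mu\times\mu$. For these, there are only finitely many possible families $(\phi_a)$. Thus $\mu\times\mu$ is concentrated on finitely many graphs of functions, and $\mu$ has an atom by Fubini's theorem. Being ergodic, $\mu$ is concentrated on a finite orbit. There are therefore only finitely many distinct random variables among the $Y_a$.

Put $a$ and $a'$ in the same cell if they share a $\Gamma$-orbit and $Y_a=Y_{a'}$. By Eq. (A.4), this partition has the required property.

*Step 2: the blocks.* By Lemma 9(i), lying in a common cluster is an invariant equivalence relation, and every finite subset of a class lies in a cluster. By C3, the classes have size at most $b:=\max\mathcal S$. We call them blocks.

Let $\xi$ be any process on an ergodic system. Apply Eq. (A.1) to bounded functions of the individual variables $\xi_a$. All cumulants that involve more than one block vanish, so the conditional expectation factorises over the blocks. Hence the blocks of $\xi$ are conditionally independent given $\Delta$.

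*Step 3: the conditional laws.* Let $L$ be the set of all enumerations $e\colon\{1,\dots,|B|\}\to B$ of blocks $B$. Let $\Lambda_e$ be the conditional law of $\xi\circ e$ given $\Delta$. This is a distal process on $L$; denote its law by $\nu$.

Assigning to $a$ the finite set $\{\Lambda_e\colon e\text{ enumerates the block of }a\}$ gives a distal process on $M$. By C2, every $\Lambda_e$ therefore takes finitely many values.

Let $(\Lambda,\Lambda')$ have law $\nu\times\nu$. Let $I_a$ indicate that $\Lambda_e=\Lambda'_e$ for all enumerations $e$ of the block of $a$. On almost every ergodic component, $I$ is distal, so it is constant on each cell of $\mathcal T$. Choose one point from each cell. With positive probability, $I_a=1$ at all these points, since this asks for two independent copies of a finite-valued vector to agree.

It follows that $\Lambda=\Lambda'$ with positive probability. So $\nu$ has an atom and is concentrated on a finite orbit. The kernel $\Gamma_\xi$ of the action on that orbit is a normal subgroup of finite index, and
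$$\Lambda_{\gamma\circ e}=\Lambda_e\quad\text{for all }\gamma\in\Gamma_\xi\text{ and }e\in L. \tag{A.5}$$

*Step 4: one subgroup for all processes.* Let $\Gamma'$ be any normal subgroup of finite index. On the finite system $\Gamma/\Gamma'$, the formula $Y'_a(\gamma\Gamma'):=\gamma^{-1}\Gamma'a$ defines a process whose values are $\Gamma'$-orbits. It is distal by Lemma 8(iii). By Step 1, $\Gamma'$ has at most $|\mathcal T|$ orbits on $M$, and hence at most $|\mathcal T|\,b!$ orbits on $L$.

Choose a normal subgroup $\Gamma_0$ of finite index with as many orbits on $L$ as possible. Then $\Gamma_0\cap\Gamma_\xi$ has the same orbits on $L$ as $\Gamma_0$. By Eq. (A.5), $\Lambda$ is constant on these orbits, whatever the process $\xi$.

*Step 5: the block group.* Let $G$ index the $\Gamma_0$-orbits of blocks. There are finitely many, and each is infinite. For $i\in G$, choose one $\Gamma_0$-orbit $O_i\subseteq L$ of enumerations of blocks of type $i$. Choose $e_{ij}\in O_i$ enumerating the $j$th such block, and identify $e_{ij}(l)$ with $(i,j,l)$.

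Put $H_i:=\{h\colon O_i\circ h=O_i\}$. Composition on the right commutes with the action of $\Gamma_0$. Hence
$$O_i=\{e_{ij}\circ h\colon j\in\mathbb N,\ h\in H_i\},$$
and every $\Gamma_0$-orbit on $L$ is a right translate of some $O_i$. The group $N$ in Eq. (1) therefore consists precisely of the permutations of $M$ that preserve every $\Gamma_0$-orbit on $L$. It contains $\Gamma_0$ and is normalised by $\Gamma$. So $\Gamma^*:=\Gamma N$ is a block group.

By Steps 2 and 4, the conditional law of $\xi$ given $\Delta$ is $N$-invariant. Every ergodic $\Gamma$-invariant law is thus $\Gamma^*$-invariant. Ergodic decomposition extends this to all $\Gamma$-invariant laws. □

**Lemma 11.** *If any of* C1–C3 *fails, then $\mathcal E_\Gamma$ contains a Hilbert cube.*

**Proof.** It suffices to consider $q=2$. In each case, we construct binary processes $X^t$ whose laws depend continuously on a point $t$ of a Hilbert cube, and are ergodic by Lemma 8. By compactness, we need only show that the law determines $t$.

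If C1 fails, put $X^t_a:=\mathbb I\{U_a\leq t_m\}$ for $a$ in the $m$th orbit. The one-variable marginals determine $t$.

If C2 fails, there is a real distal process $Y$ for which some $Y_{a_0}$ is not finitely supported. Choose thresholds $c_m$ such that the numbers $u_m:=P(Y_{a_0}\geq c_m)$ are distinct and lie in $(0,1)$. For $t\in[0,1]^{\mathbb N}$, put
$$\psi_t(y):=\sum_m2^{-m}t_m\mathbb I\{y\geq c_m\},\qquad X^t_a:=\mathbb I\{U_a\leq\psi_t(Y_a)\}.$$
Then $E[X^t_{a_0}\mid\Delta]=\psi_t(Y_{a_0})$. By Lemma 7, the law of $X^t$ determines the distribution of this variable. Its decreasing rearrangement is $v\mapsto\sum_m2^{-m}t_m\mathbb I\{v<u_m\}$, whose jump at $u_m$ determines $t_m$.

If C3 fails, take $Y$ from Lemma 9(ii). For $t\in\prod_{m\geq1}[4^{-m},2\cdot4^{-m}]$, put $X^t_a:=\mathbb I\{U_a\leq(1+Y[t]_a)/2\}$. By Eqs. (A.1) and (A.3), every cluster $S$ satisfies
$$E\prod_{a\in S}(2X^t_a-1)=\sum_\pi E[\kappa_\pi(Y)]\prod_{C\in\pi}p_{|C|}(t). \tag{A.6}$$
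Only partitions into clusters contribute, and the coefficient of $p_{|S|}(t)$ is non-zero. By induction on $s$, the law determines $p_s(t)$ for every $s\in\mathcal S$.

Suppose that $t$ and $t'$ first differ at index $m$, with $t_m>t'_m$. Both sequences are decreasing and summable, so $(p_s(t)-p_s(t'))/t_m^s\to1$ as $s\to\infty$. Since $\mathcal S$ is infinite, the two laws differ. □

**Lemma 12.** *If $\delta(n)$ is finite for every $n$, then* C1 *and* C2 *hold.*

**Proof.** If C1 fails, the first construction in Lemma 11 gives $\delta(1)=\infty$. We turn to C2.

Call two $k$-tuples in $M$ *alike* if every process, on any system, has the same law on both. We first show that there are finitely many classes for each $k$. It suffices to consider tuples without repetitions.

The functions $S\mapsto E\prod_{a\in S}V_a$ on $k$-element sets, with $V$ a bounded real process, span an algebra containing the constants: to multiply two of them, multiply independent processes. After scaling, these functions are moments of symmetric binary laws, obtained by adding noise. The algebra therefore has dimension at most $\delta(k)$. It thus consists of the functions that are constant on the cells of some finite partition.

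Let $S$ and $S'$ lie in one cell, and let $\xi$ be any process. Take $V_a=\sum_{j=1}^ku_j\phi_j(\xi_a)$ with bounded $\phi_j$, and compare the coefficients of $u_1\cdots u_k$. This gives
$$\sum_e\operatorname{law}(\xi\circ e)=\sum_{e'}\operatorname{law}(\xi\circ e'), \tag{A.7}$$
where $e$ and $e'$ range over the enumerations of $S$ and $S'$.

Suppose that some $e$ is alike to no $e'$. By combining finitely many processes, we find one that distinguishes $e$ from every $e'$. Let $\xi$ consist of countably many independent copies of it. Then $\operatorname{law}(\xi\circ e)$ is singular with respect to every $\operatorname{law}(\xi\circ e')$, contradicting Eq. (A.7). The number of classes is therefore finite.

Now let $Y$ be distal. We may assume that it is $[0,1]$-valued and generates its system $\Omega$. We use the Kronecker factor $\mathcal K$ [21, Chapter 2]. The space $L^2(\mathcal K)$ consists of the functions with precompact orbits, and there is a sequence $\gamma_m$ such that $\gamma_mf\to0$ weakly for every $f\perp L^2(\mathcal K)$.

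For a tuple $\mathbf a$, put $f_{\mathbf a}:=\prod_jY_{a_j}$ and $\hat f_{\mathbf a}:=E[f_{\mathbf a}\mid\mathcal K]$. For any factor $\mathcal C$, the inner product of $E[f_{\mathbf a}\mid\mathcal C]$ and $E[f_{\mathbf a'}\mid\mathcal C]$ is a moment of a process on $\Omega\times_{\mathcal C}\Omega$. It therefore depends only on the class of $(\mathbf a,\mathbf a')$. In particular, only finitely many distances occur in the precompact orbit of $\hat f_{\mathbf a}$, so this orbit is finite.

Choose representatives of the classes of tuples of length at most $k$, and let $\mathcal K_k$ be the factor generated by their functions $\hat f_{\mathbf a}$. A subgroup of finite index acts trivially on it, so $\mathcal K_k$ is finite by ergodicity. The equality $\|E[f_{\mathbf a}\mid\mathcal K_k]\|_2=\|\hat f_{\mathbf a}\|_2$ holds for the representatives, and hence for all tuples of length at most $k$. All their functions $\hat f_{\mathbf a}$ are therefore $\mathcal K_k$-measurable.

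For $f:=f_{\mathbf a}-\hat f_{\mathbf a}$ and $f':=f_{\mathbf a'}-\hat f_{\mathbf a'}$, the functions
$$E[\gamma_mf\cdot f'\mid\mathcal K]=\hat f_{(\gamma_m\mathbf a,\mathbf a')}-\hat f_{\gamma_m\mathbf a}\hat f_{\mathbf a'}$$
lie in a fixed finite-dimensional space. They tend to zero weakly, and hence in norm. On any $\Omega\times_{\mathcal K}W$, it follows that $E[\gamma_m(fg)\cdot f'g']\to0$ for all $g,g'\in L^\infty(W)$.

The products $fg$ span a dense subspace of the orthogonal complement of $L^2(W)$. That complement therefore contains no non-zero invariant function, and $\mathcal K$ is a base. Since $Y$ is distal, $Y_a=E[Y_a\mid\mathcal K]$. This variable is $\mathcal K_1$-measurable, so it takes finitely many values. □

**Lemma 13.** *Suppose that* C1 *holds, that* C3 *fails, and that every $\delta(n)$ is finite. Then $\delta(n)\geq\exp(cn^{1-1/q})$ for some $c>0$ and all sufficiently large $n$.*

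**Proof.** *Step 1: $\mathcal S$ has bounded gaps.* For $k\geq2$, let $\sim_k$ be the equivalence relation generated by the clusters of size at most $k$. If its classes are finite, consider the process $Y_a:=\sum_{a'\sim_ka}U_{a'}$. It shows that any two points in one class form a cluster, so $\sim_k$ equals $\sim_2$.

If this happened for every $k$, all clusters would lie in finite $\sim_2$-classes. These have bounded size by C1, which contradicts the failure of C3. So some $\sim_k$ has an infinite class. Starting from one of its points, repeatedly adjoin an intersecting cluster of size at most $k$ that contains a new point. By Lemma 9(i), $\mathcal S$ meets every interval of $k$ consecutive positive integers.

*Step 2: as functions on $\mathcal E_\Gamma$, $\mathcal V_n\mathcal V_{n'}\subseteq\mathcal V_{n+n'}$.* Let $f$ and $g$ depend on at most $n$ and $n'$ variables, and take $P_1,\dots,P_r\in\mathcal E_\Gamma$. By the mean ergodic theorem, the vector of constants $(P_j(g))_j$ lies in the closed convex hull of the orbit of $(g,\dots,g)$ in $\bigoplus_jL^2(P_j)$. Thus $(P_j(f)P_j(g))_j$ is a limit of convex combinations of the vectors $(P_j(f\cdot\gamma g))_j$.

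On every finite subset of $\mathcal E_\Gamma$, the product therefore agrees with a member of $\mathcal V_{n+n'}$. As that space is finite-dimensional, one member works on all of $\mathcal E_\Gamma$.

*Step 3: counting.* Let $A_\ell$ consist of the vectors $\alpha\in\mathbb N_0^{q-1}$ whose sum $|\alpha|$ belongs to $\mathcal S$ and is at most $\ell$. By Step 1, there is some $c'>0$ such that, for large $\ell$,
$$c'\ell^{q-1}\leq|A_\ell|\leq(\ell+1)^{q-1}.$$
For $\alpha\in A_\ell$, choose a cluster $S$ of size $|\alpha|$ and a map $\chi\colon S\to\{1,\dots,q-1\}$ that takes each value $x$ exactly $\alpha_x$ times. Put
$$f_\alpha:=\prod_{a\in S}\bigl(\mathbb I\{X_a=\chi(a)\}-1/q\bigr).$$

Take $Y$ from Lemma 9(ii), and a real matrix $t=(t_{mx})$ near zero with $|A_\ell|$ rows. Using noise, let $X_a$ take the value $x\neq0$ with conditional probability $1/q+\sum_mt_{mx}Y^{(m)}_a$. The resulting law $P^t$ is ergodic. Put $p_\alpha(t):=\sum_m\prod_xt_{mx}^{\alpha_x}$. As in Eq. (A.6), $P^t(f_\alpha)$ is a non-zero multiple of $p_\alpha(t)$, plus a polynomial in the $p_\beta(t)$ with $\beta\in A_\ell$ and $|\beta|<|\alpha|$.

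The $p_\alpha$ are algebraically independent. Indeed, no non-trivial combination of the monomials $z^\alpha$ has zero gradient. The vectors $(\partial z^\alpha/\partial z_x)_{\alpha\in A_\ell}$, for varying $z$ and $x$, therefore span $\mathbb R^{A_\ell}$. So the Jacobian of $(p_\alpha)$ has full rank for a suitable choice of rows.

By triangularity, the polynomials $P^t(f_\alpha)$ are algebraically independent too. The $2^{|A_\ell|}$ square-free products of the functions $P\mapsto P(f_\alpha)$ are thus linearly independent on $\mathcal E_\Gamma$. Step 2 gives
$$\delta\bigl(\ell(\ell+1)^{q-1}\bigr)\geq2^{c'\ell^{q-1}}.$$
The result follows because $\delta$ is non-decreasing. □

**Proof of Corollary 3.** Under (A), conditions (i), (iii) and (iv) follow from Proposition 1 and the lower envelope theorem. So does (ii), because the invariant polynomials of a finite group are finitely generated and separate its orbits.

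Under (B), condition (iii) fails, and therefore so does (iv). Condition (ii) would embed a Hilbert cube in a Euclidean space, which is impossible.

Suppose that (i) holds, and let $C:=\{Q_\theta\colon\theta\in\Theta\}$. By R1, every $P\in\mathcal P_\Gamma$ satisfies $P(f)\geq\min_\theta Q_\theta(f)$ for all $f$. Hence $\mathcal P_\Gamma$ is the closed convex hull of the compact set $C$, and $\mathcal E_\Gamma\subseteq C$ by Milman's theorem.

We claim that $C$ has covering dimension at most $k$. This is clear if the parametrisation is injective. In the Lipschitz case, take a countable basis of $\overline{\mathcal G}$. Then $C$ is the inverse limit of its images under the first $r$ basis gambles. These images have Hausdorff dimension at most $k$, and hence covering dimension at most $k$ [22]. An inverse limit of compact metric spaces preserves this bound [23]. So $C$ contains no Hilbert cube, and (B) fails. □

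**Proof of Corollary 4.** Under either assumption, (A) holds. The blocks and the orbits of $N$ form $\Gamma$-invariant partitions. If $\Gamma$ is primitive, the blocks must be singletons and there is only one type.

Under the second assumption, $\delta(n)=n+1$ for $q=2$, so $d=1$. Since $|\mathcal Z_i|\geq b_i+1$, there is again one type, with singleton blocks. In both cases, $N=\operatorname{Sym}(M)$. □

For the remaining proofs, a *coloured set* is a finite $S\subset M$ with a map $\chi\colon S\to\{1,\dots,q-1\}$. The corresponding gambles $\prod_{a\in S}\mathbb I\{X_a=\chi(a)\}$ form a basis of $\overline{\mathcal G}$ that is permuted by $\Gamma$.

**Proof of Proposition 5.** Give each hospital a success probability, drawn independently from a distribution $\lambda$ on $[0,1]$, and let the outcomes be conditionally independent. This embeds the space of all such $\lambda$ in $\mathcal E_\Gamma$. So (A) fails, and (B) holds.

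The number $\delta(n)$ is at most the number of orbits of coloured sets of size at most $n$. Such an orbit is a multiset of non-zero vectors in $\mathbb N_0^{q-1}$ whose entries add up to at most $n$. For every $\varepsilon>0$, therefore,
$$
\begin{aligned}
\log\delta(n)&\leq\varepsilon n-\sum_{\alpha\neq0}\log\bigl(1-e^{-\varepsilon|\alpha|}\bigr)\\
&=\varepsilon n+\sum_{m\geq1}\frac{(1-e^{-\varepsilon m})^{-(q-1)}-1}{m}
\leq\varepsilon n+C_q\varepsilon^{-(q-1)}.
\end{aligned}
$$
The last step uses that $x^{q-1}\bigl((1-e^{-x})^{-(q-1)}-1\bigr)$ is bounded for $x>0$. Now take $\varepsilon=n^{-1/q}$. □

**Proof of Theorem 6.** For any parametrisation, R1 gives
$$\ker\operatorname{Mn}=\{f\colon P(f)=0\text{ for all }P\in\mathcal P_\Gamma\}\supseteq\mathcal I_\Gamma.$$
If the inclusion is an equality, the parametrisation clearly represents desirability. Otherwise, take $f\in\ker\operatorname{Mn}\setminus\mathcal I_\Gamma$ and put
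$$\mathcal D:=\{\lambda f+g\colon\lambda\geq0,\ g\geq0,\ (\lambda,g)\neq(0,0)\}+\mathcal I_\Gamma.$$
Suppose that $\lambda f+g\in\mathcal I_\Gamma$. Applying the uniform product law gives $g=0$, and then $\lambda=0$. Hence $0\notin\mathcal D$, and $\mathcal D$ is coherent and symmetric. It contains $f$ but not $0$, so desirability is not represented.

By Theorem 2, Corollary 3 and Proposition 1, the required parametrisation therefore exists if and only if $\mathcal I_\Gamma=\mathcal I_{\Gamma^*}$ for some block group $\Gamma^*\supseteq\Gamma$. Equivalently, the two groups have the same orbits on coloured sets. By Proposition 1(ii) and (iv), the number of such orbits then grows polynomially. This proves necessity in (ii). Sufficiency in (i) is immediate.

We now use the following result of Falque and Thiéry [15, Section 5]. Let a closed group have no finite orbits and polynomially many orbits on $n$-element sets. Then it has a normal subgroup $K$ of finite index that is a direct product over a finite partition of $M$. Each factor is either $H\wr\operatorname{Sym}(\mathbb N)$ for a finite permutation group $H$, or the automorphism group of the linear order $\mathbb Q$, or that of the cyclic order $\mathbb Q/\mathbb Z$. We apply this to the closure $\overline\Gamma$.

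For necessity in (i), note that $K$ also has polynomially many orbits on coloured sets. When $q\geq3$, a factor of either order type would give at least $2^n/n$ orbits of size $n$. No such factor can occur, so $\overline\Gamma$ is a block group.

For sufficiency in (ii), replace each order factor of $K$ by the full symmetric group on its domain, and call the result $N$. These domains are exactly the $K$-orbits on which $K$ preserves a cyclic order. They are therefore permuted by $\overline\Gamma$, which consequently normalises $N$. So $\overline\Gamma N$ is a block group. Since $K$ and $N$ have the same orbits on finite sets, so do $\Gamma$ and $\overline\Gamma N$. □
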